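\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,array,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{A Short Convergence Proof for the Information Bottleneck
Algorithm with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vera, Rey Vega and Piantanida proposed a Blahut--Arimoto type algorithm
for the information bottleneck with side information. They proved that it
converges to the global optimum when it starts in a component of a
superlevel set that contains the optimum and on which the objective is
concave. We give a short, self-contained proof of this theorem, including
its $1/N$ rate. Taking the logarithm of the update rule gives one
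identity. This identity shows both that the iterates stay in the component
and that the log-ratio of two consecutive iterates is the slope of the
tangent plane to the objective. Averaging these planes finishes the proof.
No derivative is computed. We also show that the iterates converge without
any uniqueness assumption on the optimal encoder.
\end{abstract}

\section{Introduction}

A representation of data is useful for learning when it keeps what
predicts the labels and discards the rest. The \emph{Information
Bottleneck} (IB) method~\cite{tishby} measures both aims by mutual
information and optimizes their tradeoff. Vera, Rey Vega and
Piantanida~\cite{vera} applied this principle to multi-task learning,
treating the index of the task as side information at the decoder.

The resulting objective is not concave, so an algorithm that increases it
need not reach its maximum. The main theorem of~\cite{vera}, Theorem~1
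there, gives conditions under which their algorithm does. Its proof passes
through four lemmas and an appendix of calculations. The purpose of this
paper is to prove the theorem without those calculations.

\subsection{Related work}

The algorithm descends from those of Arimoto~\cite{arimoto} and
Blahut~\cite{blahut}. Arimoto bounded the error at each step by the
decrease of a relative entropy and summed the bounds. Csisz\'ar and
Tusn\'ady~\cite{ct} abstracted this into their three-, four- and
five-point properties. Yasui \emph{et al.}~\cite{yasui} treated the
secrecy capacity of less noisy channels, and Gowtham and
Thangaraj~\cite{gowtham} localized that analysis to a convex piece of a
superlevel set. The proof in~\cite{vera} follows this line. Other
non-convex problems of this kind are studied in~\cite{dou}.

Several general convergence theorems have appeared since. Ramakrishnan
\emph{et al.}~\cite{rama} assume a two-sided relative entropy inequality
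on the whole domain, and Hayashi~\cite[Thm.~2]{hayashi} assumes a version
of it on a divergence ball. One side of that inequality is what Lemma~7
of~\cite{vera} establishes, so quoting these theorems leaves the main
step to be done. Hayashi's Lemma~3 reduces it to convexity and a
differential identity. He \emph{et al.}~\cite{he} identify Blahut--Arimoto
algorithms for convex problems with mirror descent and apply the theory of
relative smoothness. The shortest complete argument we know for a
comparable objective is that of Salek and
Hayashi~\cite[Sec.~2]{salek} for wiretap channels. They compute the
gradient, prove a relative entropy identity for it, bound that identity by
data processing, and then telescope under global convexity.

\subsection{Our contribution}

We derive the whole theorem from the single identity~\eqref{eq:key}. The
main saving is in the central inequality, which occupies Lemmas~4 and~7
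and Appendix~B of~\cite{vera}. After an explicit affine function is
subtracted from the objective, what remains is the difference of two
nonnegative functions that vanish at the current iterate. The affine
function is therefore the tangent plane, and there is nothing to
calculate. Table~\ref{tab} compares the proofs.

The tools are classical. Identity~\eqref{eq:key} combines the usual
variational bound, also used in~\cite[Lemma~2]{vera}, with a three-point
identity in the sense of~\cite{ct}. That a smooth bound touching a
function is tangent to it is a standard fact about
majorization--minimization methods~\cite{lange}; see~\cite{leger} for a
general treatment of the five-point property through convexity. We keep
from~\cite{gowtham,vera} the idea of confining the iterates to a
component, and from~\cite{arimoto} the telescoping sum. Our contribution
is the shorter route between these two steps.

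\begin{table*}[t]
\caption{What each step requires}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.1cm}p{5.4cm}p{4.5cm}p{3.7cm}}
\hline
Step & Vera \emph{et al.}~\cite{vera} &
Salek and Hayashi~\cite{salek} (wiretap) & This paper\\
\hline
Ascent & Variational bound, Lagrange multipliers, second derivative &
Identity for the gradient, data processing & Identity~\eqref{eq:key}\\
Confinement & Superlevel sets of an auxiliary function &
Not treated (convexity is global) & The same identity\\
One-step bound & Gradient, Euler identity, a functional of three
divergences, expansion of the normalizers & Gradient, Euler identity &
The same identity, zero slope at an interior minimum\\
Conclusion & Telescoping & Telescoping & Telescoping\\
\hline
\end{tabular}
\end{table*}

Section~\ref{sec:problem} recalls the problem and the algorithm. The
entire proof is in Sections~\ref{sec:summary} and~\ref{sec:conv}.
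Section~\ref{sec:opt} discusses the hypotheses,
Section~\ref{sec:example} gives a source that satisfies them, and
Section~\ref{sec:concl} concludes.

\section{Problem Definition and Main Result}
\label{sec:problem}

\subsection{Notation and conventions}

The alphabets $\mathcal X,\mathcal Y,\mathcal Z,\mathcal U$ are finite,
and $P$ is a fixed distribution of $(X,Y,Z)$. We delete any letter $x$
with $P(x)=0$; other zeros of $P$ are allowed. Logarithms are natural.
Using another base for both $\log$ and $\exp$ only rescales the objective.

An \emph{encoder} is a conditional distribution $p=p(u|x)$. It is
\emph{positive} if $p(\cdot|x)$ has full support for every $x$. We write
$\E_p$ for expectation under the joint law $P(x,y,z)p(u|x)$, omitting
outcomes of probability zero, and $p(u|y,z)$, $p(x|z,u)$ for conditionals
of this law. For positive $q$, put
\[
\D(p\|q)\coloneqq\E_p\left[\log\frac{p(U|X)}{q(U|X)}\right].
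\]
We use two textbook facts~\cite[Ch.~2]{cover}: a conditional relative
entropy is nonnegative, and $\D(\cdot\|q)$ is convex.

\subsection{Multi-task learning and Information Bottleneck}

Here $X$ is the data, $Y$ the label, $Z$ the task and $U$ the
representation. Fix $\lambda\in(1/2,1]$. The objective is
\[
f(p)\coloneqq\lambda I(Y;U|Z)-(1-\lambda)I(X;U|Z).
\]
It is continuous on the compact set of encoders. Its maximum is denoted by
$V_\lambda$, and an encoder attaining it is called \emph{optimal}.

Since $U$ is independent of $(Y,Z)$ given $X$, the chain rule gives
$f=(2\lambda-1)I(X;U|Z)-\lambda I(X;U|Y,Z)$. Written as an expectation,
this is
\begin{equation}
f(p)=\E_p\big[s_p-\lambda\log p(U|X)\big],
\label{eq:f}
\end{equation}
where $s_p=s_p(x,y,z,u)$ is defined by
\begin{equation}
s_p\coloneqq(2\lambda-1)\log\frac{p(x|z,u)}{P(x|z)}
+\lambda\log p(u|y,z).
\label{eq:s}
\end{equation}

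\subsection{The iterative optimization algorithm}

Starting from a positive encoder $p_0$, the algorithm computes
\begin{align}
p_{n+1}(u|x)&\coloneqq k_n(x)\exp\Big\{\frac1\lambda
\sum_{y,z}P(y,z|x)\,s_{p_n}\Big\},\label{eq:update}\\
F_\lambda^{(n+1)}&\coloneqq
\E_{p_{n+1}}\big[s_{p_n}-\lambda\log p_{n+1}(U|X)\big],\label{eq:F}
\end{align}
where $k_n(x)$ normalizes $p_{n+1}(\cdot|x)$. If $p_n$ is positive, then
$s_{p_n}$ is finite wherever $P(x,y,z)>0$, so $p_{n+1}$ is positive too.

This is Algorithm~1 of~\cite{vera}, run without stopping. Their
$P^{(n)}_{U|X}$, $Q^{(n+1)}_{U|YZ}$ and $Q^{(n+1)}_{X|ZU}$ are our
$p_n(u|x)$, $p_n(u|y,z)$ and $p_n(x|z,u)$. The denominator $P(x|z)$
in~\eqref{eq:s} does not involve $u$, so in~\eqref{eq:update} it only
changes $k_n(x)$. The main result, Theorem~\ref{thm} below, says when
$F_\lambda^{(n)}$ and $p_n$ converge to the optimum.

\section{Algorithm Analysis}

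\subsection{Algorithm summary}
\label{sec:summary}

One step of the algorithm is summarized by the following identity.

\begin{lemma}\label{lem:key}
Let $R_n(p)\coloneqq\E_p[s_p-s_{p_n}]$. Then $R_n\ge0$, $R_n(p_n)=0$, and
every encoder $p$ satisfies
\begin{equation}
f(p)=F_\lambda^{(n+1)}-\lambda\D(p\|p_{n+1})+R_n(p).
\label{eq:key}
\end{equation}
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:s}, $R_n$ is a sum of two conditional relative entropies with
the positive weights $2\lambda-1$ and $\lambda$, and it vanishes at $p_n$.
Take logarithms in~\eqref{eq:update} and average with the weights
$P(x)p(u|x)$. This gives
\[
\E_p\big[s_{p_n}-\lambda\log p(U|X)\big]=c-\lambda\D(p\|p_{n+1}),
\]
where $c=-\lambda\sum_xP(x)\log k_n(x)$ does not depend on $p$. The left
side is $f(p)-R_n(p)$ by~\eqref{eq:f}. Setting $p=p_{n+1}$ and
using~\eqref{eq:F} shows that $c=F_\lambda^{(n+1)}$.
\end{IEEEproof}

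\subsection{Convergence analysis}
\label{sec:conv}

\begin{defn}
For $\delta\le f(p_0)$, let $H=H_{\delta,\lambda}(p_0)$ be the
path-connected component of
$G_{\delta,\lambda}\coloneqq\{p:f(p)\ge\delta\}$ that contains $p_0$. As
usual, $f$ is \emph{concave in $H$} if
\begin{equation}
f\big((1-t)p+tq\big)\ge(1-t)f(p)+tf(q)
\label{eq:concave}
\end{equation}
for all $p,q\in H$ and $t\in[0,1]$.
\end{defn}

\begin{lemma}\label{lem:stay}
For every $n\ge0$ we have $p_n\in H$ and
\begin{equation}
f(p_n)\le F_\lambda^{(n+1)}\le f(p_{n+1}).
\label{eq:mono}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Evaluating~\eqref{eq:key} at $p_n$ and at $p_{n+1}$ gives~\eqref{eq:mono}.
On the segment from $p_n$ to $p_{n+1}$, the convex function
$\D(\cdot\|p_{n+1})$ is largest at $p_n$, and $R_n$ is smallest there. So
$f\ge f(p_n)$ on the segment, by~\eqref{eq:key}. Hence $p_n\in H$ implies
$p_{n+1}\in H$.
\end{IEEEproof}

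\begin{lemma}\label{lem:tangent}
If $f$ is concave in $H$, then for all $p\in H$ and $n\ge0$,
\begin{equation}
f(p)\le\ell_n(p)\coloneqq F_\lambda^{(n+1)}
+\lambda\,\E_p\left[\log\frac{p_{n+1}(U|X)}{p_n(U|X)}\right].
\label{eq:tangent}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $\ell_n$ is affine, and~\eqref{eq:key} says that
\[
f-\ell_n=R_n-\lambda\D(\cdot\|p_n).
\]
The positive encoder $p_n$ lies in the relative interior of the set of
encoders. Both $R_n$ and $\D(\cdot\|p_n)$ are smooth near it, because the
support of the joint law is constant there. Both attain their minimum,
zero, at $p_n$. Hence $f-\ell_n$ vanishes at $p_n$ together with its
derivative. Since $p_n\in H$, concavity gives, as $t\downarrow0$,
\[
t\,(f-\ell_n)(p)\le(f-\ell_n)\big(p_n+t(p-p_n)\big)=o(t).
\]
Dividing by $t$ proves the claim.
\end{IEEEproof}

\begin{thm}\label{thm}
Let $\lambda\in(1/2,1]$ and let $p_0\in G_{\delta,\lambda}$ be positive.
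Suppose that $f$ is concave in $H$ and that $H$ contains an optimal
encoder $p^*$. Then:
\begin{enumerate}
\item $F_\lambda^{(n)}\to V_\lambda$. More precisely, for all $N\ge1$,
\begin{equation}
0\le V_\lambda-F_\lambda^{(N)}\le\frac{\lambda}{N}\,\D(p^*\|p_0).
\label{eq:rate}
\end{equation}
\item If $p^*$ is the only optimal encoder in $H$, then $p_n\to p^*$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
1) By~\eqref{eq:mono}, $F_\lambda^{(n)}$ is nondecreasing and at most
$V_\lambda$. Put $p=p^*$ in~\eqref{eq:tangent} and average over
$n=0,\dots,N-1$. The logarithms telescope, so
\[
V_\lambda\le F_\lambda^{(N)}+\frac\lambda N\,
\E_{p^*}\left[\log\frac{p_N(U|X)}{p_0(U|X)}\right].
\]
The expectation equals $\D(p^*\|p_0)-\D(p^*\|p_N)$. It is therefore at
most $\D(p^*\|p_0)$, which is finite because $p_0$ is positive.

2) By 1) and~\eqref{eq:mono}, $f(p_n)\to V_\lambda$, so every limit point
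$\bar p$ of $(p_n)$ is optimal. Passing to the limit
in~\eqref{eq:concave} for the pairs $p_n,p^*$ shows that $f=V_\lambda$ on
the segment from $\bar p$ to $p^*$, so $\bar p\in H$. By uniqueness
$\bar p=p^*$, and compactness gives $p_n\to p^*$.
\end{IEEEproof}

This proves Theorem~1 of~\cite{vera}. Inequality~\eqref{eq:rate} is the
rate of their Appendix~D, with the same constant.

\subsection{Optimal solution and hypotheses}
\label{sec:opt}

\begin{remark}
A standing assumption in~\cite{vera} is that the optimal encoder is
unique. We asked only for uniqueness within $H$, and the difference
matters. Relabeling $\mathcal U$ does not change $f$, so a globally unique
optimal encoder would be uniform. Then $V_\lambda=0$, and every encoder
that ignores $x$ would be optimal. Global uniqueness thus holds only in
the trivial case $|\mathcal U|=1$. Our proof makes no use of this
degeneracy.
\end{remark}

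A standard argument (see, e.g.,~\cite[Thm.~2.6]{salek}) now removes
uniqueness altogether.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm}, with no uniqueness assumption,
$p_n$ converges to an optimal encoder in $H$.
\end{cor}
\begin{IEEEproof}
Let $\bar p$ be a limit point. We showed, without using uniqueness, that
it is optimal and lies in $H$. By~\eqref{eq:tangent},
\[
0\le V_\lambda-F_\lambda^{(n+1)}
\le\lambda\big[\D(\bar p\|p_n)-\D(\bar p\|p_{n+1})\big].
\]
So $\D(\bar p\|p_n)$ is nonincreasing. It tends to zero along a
subsequence converging to $\bar p$, and hence along the whole sequence.
Pinsker's inequality, $\|a-b\|_1^2\le2\D(a\|b)$ for distributions $a,b$,
applied for each $x$, gives $p_n\to\bar p$.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm} needs~\eqref{eq:concave} only for the pairs $p_n,p^*$.
These are the pairs to which concavity is applied
in~\cite[App.~B]{vera}.

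It also suffices that $f$ be concave along the segments contained in $H$,
provided $p_0$ and $p^*$ lie in one path-connected component $C$ of
$\{f>\delta\}$. To see this, consider the set of $p\in C$ whose segment to
$p^*$ lies in $G_{\delta,\lambda}$. It contains $p^*$ and is closed in
$C$. It is also open in $C$, since concavity gives $f\ge f(p)>\delta$ on
such a segment. So it is all of $C$, and the proof of
Lemma~\ref{lem:stay} keeps every $p_n$ in $C$.
\end{remark}

\section{A Binary Example}
\label{sec:example}

We check that the hypotheses, including uniqueness within $H$, can hold
when $f$ is not globally concave. Let $X,Y$ be uniform on $\{-1,1\}$ with
$\E[XY]=\rho\in(0,1)$, let $Z$ be constant, and let $\mathcal U=\{0,1\}$.
Choose $\lambda$ with $0<1-\lambda<\lambda\rho^2$. Put $m_u=\E_p[X|U=u]$
and
\begin{align*}
J(m)&=\tfrac{1+m}{2}\log(1+m)+\tfrac{1-m}{2}\log(1-m),\\
\phi(m)&=\lambda J(\rho m)-(1-\lambda)J(m).
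\end{align*}
Then $f(p)=\E_p[\phi(m_U)]$ and $\E_p[m_U]=0$. The function $\phi$ is
even, $\phi(0)=\phi'(0)=0$, $\phi'(1^-)=-\infty$, and $\phi''(m)$ has the
sign of
\[
\lambda\rho^2-(1-\lambda)-(2\lambda-1)\rho^2m^2.
\]
This expression changes sign once on $(0,1)$, from positive to negative.
So $\phi$ has exactly two maximizers $\pm a$, with $0<a<1$, $\phi(a)>0$
and $\phi''(a)<0$. There are then exactly two optimal encoders, the binary
symmetric channels with $(m_0,m_1)=\pm(a,-a)$.

Near either one, $(m_0,m_1)$ are smooth coordinates, in which the Hessian
of $f$ at the optimum is $\phi''(a)/2$ times the identity. Negative
definiteness at a critical point does not depend on the coordinates.
Hence $f$ is concave on two small disjoint balls around the optimal
encoders. For $\delta<V_\lambda$ close to $V_\lambda$, compactness puts
$G_{\delta,\lambda}$ inside these balls. It then has two convex
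components, and both parts of Theorem~\ref{thm} apply in each. Some
condition on $p_0$ is necessary here, since the uniform encoder is a fixed
point of~\eqref{eq:update} with value $0<V_\lambda$.

\section{Conclusions}
\label{sec:concl}

The convergence theorem of Vera, Rey Vega and Piantanida, with its rate,
follows from identity~\eqref{eq:key} and the fact that a concave function
lies below its tangent planes. The particular form of the IB objective is
used only to obtain that identity, with a smooth nonnegative remainder
that vanishes at the current iterate. The same proof therefore applies to
any iteration on positive encoders that satisfies such an identity. As
in~\cite{vera}, the guarantee is conditional: it does not say how to find
a suitable starting point for a general source.

\begin{thebibliography}{15}

\bibitem{tishby}
N.~Tishby, F.~C. Pereira, and W.~Bialek, ``The information bottleneck
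method,'' in \emph{Proc. 37th Allerton Conf.}, 1999,
arXiv:physics/0004057.

\bibitem{vera}
M.~Vera, L.~Rey~Vega, and P.~Piantanida, ``Compression-based
regularization with an application to multi-task learning,''
arXiv:1711.07099, 2017.

\bibitem{arimoto}
S.~Arimoto, ``An algorithm for computing the capacity of arbitrary
discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18,
no.~1, pp. 14--20, 1972.

\bibitem{blahut}
R.~E. Blahut, ``Computation of channel capacity and rate-distortion
functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~4, pp. 460--473,
1972.

\bibitem{ct}
I.~Csisz\'ar and G.~Tusn\'ady, ``Information geometry and alternating
minimization procedures,'' \emph{Statistics \& Decisions}, suppl.~1,
pp. 205--237, 1984.

\bibitem{yasui}
K.~Yasui, T.~Suko, and T.~Matsushima, ``An algorithm for computing the
secrecy capacity of broadcast channels with confidential messages,'' in
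\emph{Proc. IEEE ISIT}, 2007.

\bibitem{gowtham}
K.~R. Gowtham and A.~Thangaraj, ``Computation of secrecy capacity for
more-capable channel pairs,'' in \emph{Proc. IEEE ISIT}, 2008.

\bibitem{dou}
Y.~Dou \emph{et al.}, ``Blahut--Arimoto algorithms for inner and outer
bounds on capacity regions of broadcast channels,'' \emph{Entropy},
vol.~26, no.~3, art.~178, 2024.

\bibitem{rama}
N.~Ramakrishnan, R.~Iten, V.~B. Scholz, and M.~Berta, ``Computing quantum
channel capacities,'' arXiv:1905.01286, 2019.

\bibitem{hayashi}
M.~Hayashi, ``Iterative minimization algorithm on a mixture family,''
arXiv:2302.06905, 2023.

\bibitem{he}
K.~He, J.~Saunderson, and H.~Fawzi, ``A Bregman proximal perspective on
classical and quantum Blahut-Arimoto algorithms,'' arXiv:2306.04492, 2023.

\bibitem{salek}
F.~Salek and M.~Hayashi, ``Relative-entropy geometry and convergence in
nonconvex wiretap optimization,'' arXiv:2610.18785, 2026.

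\bibitem{lange}
K.~Lange, J.-H. Won, A.~Landeros, and H.~Zhou, ``Nonconvex optimization
via MM algorithms: Convergence theory,'' arXiv:2106.02805, 2021.

\bibitem{leger}
F.~L\'eger and P.-C. Aubin-Frankowski, ``Gradient descent with a general
cost,'' arXiv:2305.04917, 2023.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory},
2nd~ed. Wiley, 2006.

\end{thebibliography}

\end{document}
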